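# Classification with a Reject Option using Statistical Queries: Local Widths and Hinge Loss Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how hard it is to match, within $\varepsilon$, the error of the best binary classifier in a given class, when the labels are arbitrary and observations may be rejected at cost $1/2-h$. We work in the statistical query model with a known feature distribution. For every class and every such distribution, we bound the complexity from above and below in terms of one quantity: the dimension needed to approximate each $L_1$ ball of the class to within a fraction of order $h$ of its radius. The upper bound is attained by a cascade of convex problems with a generalized hinge loss. For halfspaces under any product distribution and fixed $h>0$, we deduce that the complexity is quasi-polynomial in the number of features and $1/\varepsilon$. Without rejection it can be exponential in $\varepsilon^{-2}$. On the uniform Boolean cube, we also obtain quasi-polynomial running time. Finally, for fixed $h$ and Gaussian halfspaces in a suitable dimension polynomial in $1/\varepsilon$, the logarithm of the complexity with $r$ rounds of queries is $\varepsilon^{-2/r}$, up to logarithmic factors.

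**Keywords:** agnostic learning, hinge loss, Kolmogorov width, localization, product distributions, reject option, statistical queries

## 1. Introduction

Let $(X,Y)$ take values in $\mathcal X\times\{-1,+1\}$. A *rule* is a function $c:\mathcal X\to\{-1,0,+1\}$, where $0$ stands for a rejection. If an error costs $1$ and a rejection costs $d\in(0,1/2]$, the risk of $c$ is (Chow, 1970)

$$L_d(c)=\mathbb P\{Yc(X)=-1\}+d\,\mathbb P\{c(X)=0\}.$$

Since this risk is hard to minimize directly, Bartlett and Wegkamp (2008) replaced it by a convex generalized hinge loss, and proved fast rates under a margin condition. Their bounds contain the approximation error of the surrogate problem. They therefore leave open when an efficient method can match the best rule in a given class $\mathcal C$, for instance the best linear rule.

We study this question with no assumption on the labels. Fix $d>0$ and $0<h\le 1/2-d$. We seek a rule $\widehat c$ with

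$$L_d(\widehat c\,)\le\inf_{c\in\mathcal C}L_{d+h}(c)+\varepsilon. \tag{1}$$

In the main case, the members of $\mathcal C$ never reject and $h=1/2-d$. The benchmark is then the smallest misclassification probability in $\mathcal C$. For this case, Bousquet and Zhivotovskiy (2021) showed that $n$ observations give $\varepsilon$ of order $(\log n)/(hn)$ for any VC class, with no margin condition. Their procedure minimizes the empirical misclassification rate. Zhu and Nowak (2022) obtain efficiency from a regression oracle and a model for the conditional label probability.

Without rejection, the computational picture is well understood. Polynomial regression learns halfspaces in $\mathbb R^p$ under product distributions in time $p^{\mathrm{poly}(1/\varepsilon)}$ (Kalai et al., 2008; Blais et al., 2010). In the statistical query model of Kearns (1998), this method is essentially optimal for Gaussian and uniform Boolean features, and Gaussian halfspaces in high dimension have complexity $p^{\Omega(1/\varepsilon^2)}$ (Dachman-Soled et al., 2015; Diakonikolas et al., 2021). Faster algorithms give up the leading constant $1$ in (1). See Awasthi et al. (2017) and Daniely (2015) for continuous distributions, and Chandrasekaran et al. (2025) and the preprint arXiv:2612.31815 for the cube.

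We show that the reject option changes what has to be approximated. Approximation of the whole class to accuracy $\varepsilon$ is replaced by approximation of small balls to a relative accuracy of order $h$. The reason is a comparison inequality for the generalized hinge loss, proved in the next section. A minimizer of this loss either beats a given competitor or lies close to it.

In Section 3, we characterize the statistical query complexity of (1) in the main case by local Kolmogorov widths, for every class and every known feature distribution. The characterization holds up to polynomials, a constant factor in the relative accuracy, and a factor $h^2$ in $\varepsilon$.

In Section 4, we bound these widths for linear rules under every product distribution. Heavy tails, atoms and rare features are all allowed. The resulting complexity is $\exp\{O(h^{-2}\log^3(p/(h\varepsilon)))\}$. In this generality the bound counts queries only. For the uniform distribution on the cube, we also give an algorithm whose running time is quasi-polynomial for fixed $h$.

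Finally, Section 5 shows that the trade-off between rounds and queries achieved by our method is optimal for Gaussian halfspaces, up to logarithmic factors in the exponent. It also shows that, for small $h$, the quasi-polynomial bound cannot be made polynomial and does not extend to intersections of two halfspaces.

## 2. A Comparison Inequality for the Generalized Hinge Loss

Write $\mathrm P$ for the law of $X$, $\mathrm Pg=\int g\,d\mathrm P$, $\|g\|=\mathrm P|g|$ and $m(x)=\mathbb E[Y\mid X=x]$. We denote by $\bar f$ the function $f$ clipped to $[-1,1]$. Throughout, $0<\varepsilon\le1/2$, $p\ge2$, and $C$ denotes absolute constants.

The loss of Bartlett and Wegkamp (2008) is given by

$$d\,\phi_d(z)=d(1-z)_++(1-2d)(-z)_+ .$$

For $f:\mathcal X\to[-1,1]$, put

$$R_d(f)=d\,\mathbb E\phi_d(Yf(X))=\mathrm P\left[d(1-|f|)+\tfrac12(|f|-mf)\right]. \tag{2}$$

This is the risk of reporting $\operatorname{sgn}f$ when $|f|>\delta$ and rejecting otherwise, averaged over $\delta$ uniform on $[0,1]$. In particular, $R_d(c)=L_d(c)$ for every rule $c$. Also, $|R_d(f)-R_d(g)|\le\|f-g\|$. If $c$ takes values $\pm1$ and $h=1/2-d$, then $1-|f|\le|f-c|$ gives

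$$R_d(f)-R_d(c)\ge\mathrm P\left[(mc/2-h)\,|f-c|\right]. \tag{3}$$

We minimize the generalized hinge loss at the intermediate cost $d'=d+h/2$, with one more kink:

$$\psi(z)=d'\phi_{d'}(z)+d'(-1-z)_+ ,\qquad \Psi(f)=\mathbb E\psi(Yf(X)).$$

The function $\psi$ is convex and $1$-Lipschitz. The extra kink gives $\psi(z)-\psi(-z)=-z$, a device used by du Plessis et al. (2015). Thus the labels enter $\Psi$ only through a linear term:

$$\Psi(f)=\tfrac12\mathrm P[\psi(f)+\psi(-f)]-\tfrac12\mathrm P(mf). \tag{4}$$

Define $U(f)=\Psi(f)-\frac h2\mathrm P(1-|\bar f|)$. Since $\Psi(f)\ge\Psi(\bar f)=R_{d'}(\bar f)$, equation (2) shows that $R_d(\bar f)\le U(f)$.

**Proposition 1** *Let $\mathcal G\subset L_1(\mathrm P)$ be convex, and let $f\in\mathcal G$ satisfy $\Psi(f)\le\inf_{\mathcal G}\Psi+\alpha$. Then, for every rule $c$,*

$$U(f)-L_{d+h}(c)+\frac h2\|\bar f-c\|\le\inf_{g\in\mathcal G}\|g-c\|+2\alpha .$$

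**Proof** The slope of $\psi$ jumps by $1-2d'\ge h$ at zero, so $\psi(z)-\frac h2|z|$ is convex. Hence

$$\Psi(f)+\Psi(c)-2\Psi\left(\tfrac{f+c}2\right)\ge\frac h2\,\mathrm P\left(|f|+|c|-|f+c|\right).$$

The integrand equals $2\min(|f|,|c|)\mathbf 1[fc<0]$, which does not change when $f$ is clipped. For $g\in\mathcal G$, we have $(f+g)/2\in\mathcal G$, and so

$$2\Psi\left(\tfrac{f+c}2\right)\ge2\Psi\left(\tfrac{f+g}2\right)-\|g-c\|\ge2\Psi(f)-2\alpha-\|g-c\|.$$

Add these inequalities and use $\Psi(c)=L_{d+h}(c)-\frac h2\mathrm P(1-|c|)$ to obtain

$$U(f)-L_{d+h}(c)+\frac h2\,\mathrm P(2-|\bar f+c|)\le\|g-c\|+2\alpha .$$

It remains to note that $|u+v|+|u-v|\le2$ for $u,v\in[-1,1]$. ∎

**Remark 2** *Lemma 9 of Bartlett and Wegkamp (2008) bounds a weighted $L_1$ distance to the Bayes rule, and their margin condition controls the weight. Here the competitor is arbitrary and the weight is the constant $h/2$. The idea that cheaper rejection acts like curvature of the loss is due to Bousquet and Zhivotovskiy (2021).*

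## 3. Local Widths and Cascades

We take $\mathrm P$ to be known. Every function of $(x,y)$ has the form $g_0(x)+yg(x)$, so it suffices to consider queries about $\mathbb E[Yg(X)]=\mathrm P(mg)$.

**Definition 3** *A strategy of complexity $Q\ge1$ submits at most $Q$ functions $g:\mathcal X\to[-1,1]$, and receives for each a number within $1/Q$ of $\mathrm P(mg)$. It may be randomized. It has $r$ rounds if the queries come in $r$ batches, each depending only on the answers to earlier batches. It succeeds if, for every $m$ and every admissible way of answering, it returns with probability at least $2/3$ a function $f:\mathcal X\to[-1,1]$ with*

$$R_d(f)\le\inf_{c\in\mathcal C}L_{d+h}(c)+\varepsilon .$$

*We write $Q_r(\varepsilon)$ for the infimum of the complexities of successful strategies with $r$ rounds, and $Q(\varepsilon)=\inf_rQ_r(\varepsilon)$.*

**Definition 4** *The local dimension $D(\mu,\varepsilon)$ of $\mathcal C$ is the least positive integer $N$ with the following property. For every $c_0\in\mathcal C$ and $\rho\ge\varepsilon$, there is a linear space $V\subset L_1(\mathrm P)$ of dimension at most $N$ such that*

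$$\operatorname{dist}(c,V):=\min_{v\in V}\|c-v\|\le\mu\rho\qquad\text{for all }c\in\mathcal C\text{ with }\|c-c_0\|\le\rho .$$

In other words, each ball of radius $\rho\ge\varepsilon$ has Kolmogorov $N$-width at most $\mu\rho$.

**Theorem 5** *Let $\mathrm P$ be any distribution.*

*(a) For any class of rules and $1\le r\le\lceil\log_2(1/\varepsilon)\rceil$,*

$$Q_r(\varepsilon)\le\left(\frac{20\,D(h\varepsilon^{1/r}/8,\ \varepsilon)}{h\varepsilon}\right)^2 .$$

*(b) If the members of $\mathcal C$ never reject and $h=1/2-d$, then*

$$\left(\frac{D(16h,\ \varepsilon/h^2)}{66}\right)^{1/7}\le Q(\varepsilon)\le\left(\frac{20\,D(h/16,\ \varepsilon)}{h\varepsilon}\right)^2 .$$

**Remark 6** *The lower bound is informative for $h<1/16$. For a family of problems as in (b), indexed by $p$, it follows that the complexity is polynomial in $(p,1/\varepsilon)$ at every fixed cost $d<1/2$ if and only if the local dimension is polynomial at every fixed $\mu>0$. The same holds with "quasi-polynomial" in both places.*

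*Feldman (2012, 2017) gives general characterizations of query complexity through families of functions or distributions that are hard to distinguish from a reference. Theorem 5 identifies the relevant geometric quantity for the reject option. It involves only $\mathcal C$ and $\mathrm P$.*

We first replace an arbitrary subspace by bounded queries.

**Lemma 7** *Let $V\subset L_1(\mathrm P)$ have dimension at most $N$, and let $\sigma>0$. There are $g_1,\dots,g_N:\mathcal X\to[-1,1]$ such that each $v\in V$ has coefficients $|\beta_i|\le N\|v\|/\sigma$ with*

$$\Big\|a-\sum_i\beta_ig_i\Big\|\le\|a-v\|+\sigma\|a\|_\infty\qquad\text{for all bounded }a.$$

**Proof** By Auerbach's lemma, $V$ has a basis $(v_i)$ of unit vectors in which the coordinates of any $v$ are at most $\|v\|$ in absolute value. By Markov's inequality, $S=\{\sum_i|v_i|\le N/\sigma\}$ has probability at least $1-\sigma$. Take $g_i=\sigma v_i\mathbf 1_S/N$, and choose the coefficients so that $\sum_i\beta_ig_i=v\mathbf 1_S$. ∎

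**Proof [Proof of Theorem 5]** (a) Put

$$\lambda=\varepsilon^{1/r},\quad\mu=h\lambda/8,\quad N=D(\mu,\varepsilon),\quad\sigma=h\varepsilon/20,\quad\rho_j=2\lambda^j .$$

For $0\le j<r$, we have $\rho_j\ge\varepsilon$ and $5\sigma\le\mu\rho_j\le1$. Starting from any $c_0\in\mathcal C$, the cascade takes the following steps for $j=0,\dots,r-1$.

1. Take the space that Definition 4 provides for $(c_j,\rho_j)$, and query the functions $g_i$ of Lemma 7 with tolerance $(\sigma/N)^2$. By (4), the answers determine $\Psi$ and $U$ to within $\sigma$ on $\mathcal G_j=\{\sum_i\beta_ig_i:|\beta_i|\le2N/\sigma\}$.
2. Let $f_j$ minimize the estimate of $\Psi$ over $\mathcal G_j$.
3. Choose $c_{j+1}\in\mathcal C$ within $\rho_{j+1}/2$ of $\bar f_j$ if possible, and arbitrarily otherwise.

The output is $\bar f_j$ for the index $j$ with the smallest estimate of $U(f_j)$. There are at most $rN\le(N/\sigma)^2$ queries.

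Let $c^*\in\mathcal C$ be within $\varepsilon/2$ of the infimum in (1). Whenever $\|c_j-c^*\|\le\rho_j$, Lemma 7 and Proposition 1 with $\alpha=2\sigma$ give

$$U(f_j)-L_{d+h}(c^*)+\frac h2\|\bar f_j-c^*\|\le\mu\rho_j+5\sigma\le2\mu\rho_j=\frac h4\rho_{j+1}. \tag{5}$$

The condition holds for $j=0$. If it holds for $j$ and $U(f_j)>L_{d+h}(c^*)$, then (5) shows that $c^*$ is a possible choice in step 3. The condition then holds for $j+1$ by the triangle inequality.

So either some $U(f_j)$ is at most $L_{d+h}(c^*)$, or (5) holds for $j=r-1$. In both cases, $\min_jU(f_j)\le L_{d+h}(c^*)+h\varepsilon/2$. The final selection loses at most $2\sigma$, and $R_d(\bar f_j)\le U(f_j)$. This proves (a).

(b) For the upper bound, take $r=\lceil\log_2(1/\varepsilon)\rceil$ in (a). The lower bound is trivial for $h\ge1/16$, so assume $h<1/16$.

Fix $c_0\in\mathcal C$ and a successful strategy of complexity $Q$. Run it with exact answers for $m_0=4hc_0$, and let $g_i$ be its random queries. The operator $T=\sum_ig_i\otimes g_i$ on $L_2(\mathrm P)$ has Hilbert–Schmidt norm at most $Q$. By a variance computation, some realization of $n=\lceil64Q^6\rceil$ independent runs has an average operator within $Q/\sqrt n$ of $\mathbb ET$ in that norm. Let $V$ be the span of the queries in those runs, so that $\dim V\le65Q^7$.

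Let $|m'|\le1$ and $\mathrm P(m'v)=0$ for all $v\in V$. In a fresh run,

$$\mathbb E\sum_i(\mathrm Pm'g_i)^2\le Q/\sqrt n\le1/(8Q^2).$$

With probability at least $7/8$, all answers are therefore admissible also for $m=m_0+m'/2$, which satisfies $|m|\le1$. Since $2/3+2/3-1/8>1$, some output $f$ meets the risk bound under both $m_0$ and $m$.

Under $m_0$, inequality (3) gives $\|f-c_0\|\le\varepsilon/h$. Under $m$, it follows for every $c\in\mathcal C$ that

$$\tfrac14\mathrm P\,m'(c-c_0)-2h\|c-c_0\|=R_d(c_0)-R_d(c)\le\varepsilon+\varepsilon/h\le2\varepsilon/h .$$

By the Hahn–Banach theorem, the supremum of $\mathrm Pm'(c-c_0)$ over all such $m'$ equals $\operatorname{dist}(c-c_0,V)$. Thus

$$\operatorname{dist}(c-c_0,V)\le8h\|c-c_0\|+8\varepsilon/h .$$

The right side is at most $16h\rho$ when $\|c-c_0\|\le\rho$ and $\rho\ge\varepsilon/h^2$. Adding $c_0$ to $V$ completes the proof. ∎

## 4. Linear Rules under Product Distributions

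A *halfspace* on $\mathbb R^p$ is a function $\operatorname{sgn}(w\cdot x-t)$, with either choice of $\operatorname{sgn}0\in\{-1,1\}$. A *linear rule* is an average $c=(c^++c^-)/2$ of two halfspaces $c^+\le c^-$ with the same $w$. It rejects between two parallel hyperplanes. Every halfspace is a linear rule.

**Theorem 8** *Let $\mathrm P$ be any product distribution on $\mathbb R^p$, and let $0<\mu\le1/2$. For every linear rule $c_0$, there is a space $V$ with $\log\dim V\le C\mu^{-2}\log^3(p/\varepsilon)$ such that*

$$\operatorname{dist}(c,V)\le\mu\|c-c_0\|+\varepsilon\qquad\text{for all linear rules }c.$$

Applying this with $(\mu/2,\mu\varepsilon/2)$ in place of $(\mu,\varepsilon)$ bounds $D(\mu,\varepsilon)$. Theorem 5(a) then gives the following.

**Corollary 9** *For any class of linear rules under any product distribution, and $1\le r\le\lceil\log_2(1/\varepsilon)\rceil$,*

$$\log Q_r(\varepsilon)\le\frac{C\,\varepsilon^{-2/r}}{h^2}\log^3\frac p{h\varepsilon}.\qquad\text{In particular,}\qquad\log Q(\varepsilon)\le\frac C{h^2}\log^3\frac p{h\varepsilon}.$$

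**Remark 10** *Approximation with error proportional to the mass of a single Gaussian halfspace is known; see Diakonikolas et al. (2026). Theorem 8 concerns the difference between two halfspaces, which can be a very thin set.*

*The theorem extends to mixtures $\mathrm P=\sum_{j\le J}\pi_j\mathrm P_j$ of product distributions, with the dimension multiplied by $J$. If $v_j$ approximates $c$ under $\mathrm P_j$, use $\sum_j\pi_j(d\mathrm P_j/d\mathrm P)v_j$.*

The proof rests on an approximation result for level sets of additive functions. A function on a product space is *additive* if it has the form $\sum_ia_i(x_i)$. It has *degree below $k$* if it is a sum of functions of fewer than $k$ coordinates each.

**Proposition 11** *Let $\mathrm P$ be a product distribution on a finite product space. Let $Z$ and $B$ be additive, $E=\{Z=z\}$ and $H=\mathbf 1[B>0]$. For integers $\ell,k\ge2$ and $0<\zeta\le1/2$, there is a function $g$ of degree below $k$, with $\mathrm Pg^2\le1$, such that*

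$$\mathrm P\left(\mathbf 1_E|H-g|\right)\le\sqrt{\frac{8\log(1/\zeta)}\ell}\,\big(\mathrm P(\mathbf 1_EH)+\zeta\big)+e^{-k/(2\ell)} .$$

We use the random blocks of Peres (2004), which Blais et al. (2010) adapted to product spaces, and a volume-sensitive influence bound as in Kane (2014). The additional idea is to resample each block conditionally on its contribution to $Z$.

**Proof** Assign the coordinates independently and uniformly to blocks $I_1,\dots,I_\ell$. Given the blocks and $X$, draw the blocks of $X'$ independently. Block $j$ follows the law of $X_{I_j}$, conditioned on making the same contribution to $Z$ as the observed $X_{I_j}$. Given the blocks, the pairs $(X_{I_j},X'_{I_j})$ are independent, and each is exchangeable.

For $s\in\{-1,1\}^\ell$, let $X^s$ take block $j$ from $X$ if $s_j=1$, and from $X'$ otherwise. Write $s^j$ for $s$ with its $j$th sign reversed, and $X^{(j)}$ for $X$ with only block $j$ replaced. Then $Z(X^s)=Z(X)$, and $(X^s,X^{s^j})$ has the law of $(X,X^{(j)})$.

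Fix the blocks, $X$ and $X'$, and let $s$ be uniform. Since $B(X^s)$ is affine in $s$, the function $F(s)=\mathbf 1_E(X)H(X^s)$ is monotone in each coordinate. So there is a Rademacher sum $S=\sum_j\pm s_j$ such that, for every $t>0$,

$$\sum_j\mathbb E_s|F(s)-F(s^j)|=2\,\mathbb E_s(FS)\le2t\,\mathbb E_sF+2\,\mathbb E_s(S-t)_+ .$$

Take $t=\sqrt{2\ell\log(1/\zeta)}$. Hoeffding's inequality gives $\mathbb E_s(S-t)_+\le(\ell/t)\zeta\le t\zeta$. Average over the blocks, $X$ and $X'$, and use the symmetry of the blocks:

$$\mathbb E\,\mathbf 1_E(X)\,|H(X)-H(X^{(1)})|\le\frac{2t}\ell\big(\mathrm P(\mathbf 1_EH)+\zeta\big). \tag{6}$$

For a set $I$ of coordinates, define on the whole space

$$G_I(x)=\mathbb E\left[H(X)\mid X_{I^c}=x_{I^c},\ Z(X)=z\right],$$

with value $0$ if the condition has probability zero. Let $G$ be the average of $G_{I_1}$ over $I_1$. On $E$ we have $G(X)=\mathbb E[H(X^{(1)})\mid X]$. By Jensen's inequality, (6) also bounds $\mathrm P(\mathbf 1_E|H-G|)$.

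Now write $G=\sum_JG^J$ for the orthogonal Hoeffding decomposition, in which $G^J$ depends only on the coordinates in $J$. As $G_I$ does not depend on $x_I$, we have $G_I^J=0$ unless $J\cap I=\emptyset$. The Cauchy–Schwarz inequality yields

$$\mathrm P(G^J)^2\le(1-1/\ell)^{|J|}\,\mathbb E_{I_1}\mathrm P(G_{I_1}^J)^2 .$$

Since $0\le G_I\le1$, the function $g=\sum_{|J|<k}G^J$ satisfies $\mathrm Pg^2\le1$ and $\mathrm P(G-g)^2\le e^{-k/\ell}$. ∎

**Proof [Proof of Theorem 8]** For linear rules,

$$|c-c_0|=\tfrac12|c^+-c_0^+|+\tfrac12|c^--c_0^-|. \tag{7}$$

It therefore suffices to treat halfspaces and add the two resulting spaces.

First we discretize. Let $q'=\lceil12p/\varepsilon\rceil$. Using quantiles, partition each axis into at most $q=2q'+1$ intervals, each either a single point or of probability at most $1/q'$. Round each coordinate to a fixed point of its interval. With the other coordinates fixed, a halfspace is nonconstant on at most one interval. Rounding one coordinate at a time thus changes any halfspace by at most $2p/q'\le\varepsilon/6$ in norm. Hence it suffices to prove the claim on the resulting finite grid, with additive error $\varepsilon/2$.

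Next we cover the grid by level sets on which $c_0$ is constant. The inequalities $c_0(x)\sum_ia_i(x_i)\ge1$ form a feasible linear system with at most $pq$ unknowns and coefficients in $\{0,\pm1\}$. By Cramer's rule, there is an integer solution bounded by $(pq)!$. Multiply it by $3p$, and write $A=\sum_ia_i(x_i)$ for the result. Then $\operatorname{sgn}A=c_0$ and $3p\le|A|\le3p^2(pq)!$. Put

$$Z_j(x)=\sum_i\lfloor2^{-j}a_i(x_i)\rfloor,\qquad\text{so that}\qquad|Z_j-2^{-j}A|<p .$$

Consider the sets $E=\{Z_j=z\}$ for integers $0\le j\le\log_2(p\,(pq)!)$ and $2p<|z|<7p$. Their number is $M\le C(pq)^3$.

Each $x$ satisfies $3p\le2^{-j}|A(x)|<6p$ for one such $j$, so these sets cover the grid. On $E$, the function $c_0$ equals $\operatorname{sgn}z$, and $p<2^{-j}|A|<8p$. Hence no point lies in more than three of the sets. Choose subsets $E'\subset E$ that partition the grid. Let $V$ be spanned by the functions $\mathbf 1_{E'}g$ with $g$ of degree below $k$, where

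$$\zeta=\frac\varepsilon{8M},\qquad\ell=\left\lceil\frac{72\log(1/\zeta)}{\mu^2}\right\rceil,\qquad k=\lceil2\ell\log(1/\zeta)\rceil .$$

Then $\dim V\le M(pq+1)^k$, which is the claimed bound.

Given a halfspace $c$, apply Proposition 11 to each $E$ with $H_E=\mathbf 1[c=-\operatorname{sgn}z]$, obtaining $g_E$. On $E$ we have $c=c_0(1-2H_E)$. The function $v=\sum_E\mathbf 1_{E'}c_0(1-2g_E)$ lies in $V$, and

$$\|c-v\|\le\frac{2\mu}3\big(3\,\mathrm P\{c\ne c_0\}+M\zeta\big)+2M\zeta\le\mu\|c-c_0\|+\varepsilon/2 .\qquad∎$$

Step 3 of the cascade needs no labels, but it is a search over $\mathcal C$ and may be expensive. On the cube it can be replaced by a short list of explicit updates.

**Theorem 12** *Let $X$ be uniform on $\{-1,1\}^p$, with arbitrary labels, and let $\mathcal C$ be the class of linear rules. There is an algorithm that, from independent observations, returns a rule satisfying (1) with probability at least $1-\varepsilon$. Its sample size and running time are at most $\exp\{C(h^{-1}\log(p/\varepsilon))^C\}$.*

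We give the proof in Appendix A.

## 5. Lower Bounds

Corollary 9 improves with each additional round. The next result shows that this reflects the problem and not our method. Dagan and Feldman (2020) separate one round from many for halfspaces under an unknown distribution. Here the distribution is known, and the bound applies to every number of rounds.

**Theorem 13** *Let $\mathrm P=N(0,I_p)$, let $\mathcal C$ be the class of halfspaces, and let $h=1/2-d$. There is a constant $a_d>0$, depending only on $d$, such that for all $r\ge1$ and $p\ge(r+1)\varepsilon^{-2/r}$,*

$$\log\big(2rQ_r(\varepsilon)\big)\ge\frac{a_d\,\varepsilon^{-2/r}}{r^3\log(1/\varepsilon)} .$$

**Remark 14** *Fix $d$, and let $p$ be a sufficiently large polynomial in $1/\varepsilon$. Together with Corollary 9, this determines $\log Q_r(\varepsilon)$ as $\varepsilon^{-2/r}$ up to powers of $\log(1/\varepsilon)$. A number of rounds of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ is necessary and sufficient for quasi-polynomial complexity.*

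The proof nests hidden directions, of the kind used by Diakonikolas et al. (2017), at decreasing scales. We need two standard facts.

First, let $F_u$ be a uniformly bounded family of functions with a random index $u$, and let $u'$ be an independent copy of $u$. For fixed $|g|\le1$, put $s_u=\operatorname{sgn}\mathrm P(F_ug)$. The Cauchy–Schwarz inequality gives

$$\mathbb E|\mathrm P(F_ug)|=\mathrm P\big(g\,\mathbb E[s_uF_u]\big)\le\big(\mathbb E|\mathrm P(F_uF_{u'})|\big)^{1/2}. \tag{8}$$

Second, independent uniform unit vectors in $\mathbb R^n$ satisfy $\mathbb P\{|u\cdot u'|>1/2\}\le2e^{-n/8}$.

**Proof [Proof of Theorem 13]** Put

$$\kappa=(16\varepsilon/d)^{1/r},\qquad B^2=\frac{16}d\big(r+\log(4/\varepsilon)\big),\qquad K=\frac d{4r\kappa B}.$$

It suffices to show that $K^2\le C\log(2rQ)$ for any successful strategy of complexity $Q$. We may assume $K\ge1$, so that $\kappa\le\kappa B\le1/8$.

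We begin by constructing the labels. Take $r+1$ disjoint blocks of $n=\lfloor p/(r+1)\rfloor\ge K^2/2$ coordinates, and an independent uniform unit vector $u_j$ in each block. Define

$$G_j=u_j\cdot x,\qquad Z_j=\sum_{i\le j}\kappa^{i-1}G_i,\qquad c_j=\operatorname{sgn}Z_j,\qquad\pi_j=\prod_{i\le j}e^{-G_i^2/B^2}.$$

Let $k$ be the integrable kernel whose Fourier transform is $1$ on $[-1,1]$, $0$ outside $[-2,2]$, and linear in between. Then $|k|\le1/2$. Put $k_j(z)=k(z/s_j)/s_j$ with $s_j=\kappa^{j-1}/K$, and $T_b(z)=\operatorname{sgn}(z+b)-\operatorname{sgn}z$. Set

$$\Delta_j=\pi_{j+1}\,(T_b-T_b*k_j)(Z_j)\quad\text{with }b=\kappa^jG_{j+1},\qquad m_j=\Big(1-\frac d4\Big)\Big(c_1+\sum_{i<j}\Delta_i\Big).$$

Note that $m_j$ depends only on $u_1,\dots,u_j$. The true regression function will be $m=m_{r+1}$.

We have $T_b(Z_j)=c_{j+1}-c_j$ and $\int|T_b|=2|b|$. The convolution term in $\Delta_j$ is therefore at most

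$$\kappa K|G_{j+1}|e^{-G_{j+1}^2/B^2}\le\kappa KB=\frac d{4r}$$

in absolute value. Without these terms, $c_1+\sum_{i<j}\Delta_i$ is a convex combination of $c_1,\dots,c_j$ that gives $c_j$ weight at least $\pi_j$. Hence $|m_j|\le1$, and $mc_{r+1}\ge1-d$ wherever $\pi_{r+1}\ge1-d/4$. The last event fails with probability at most

$$\mathrm P\Big\{\sum_{i\le r+1}G_i^2>dB^2/4\Big\}\le2^{(r+1)/2}e^{-dB^2/16}\le\varepsilon/4 .$$

By (3), every $f:\mathcal X\to[-1,1]$ satisfies

$$R_d(f)-R_d(c_{r+1})\ge\frac d2\|f-c_{r+1}\|-\frac{3\varepsilon}4 .$$

Replacing $u_{r+1}$ by $-u_{r+1}$ moves $c_{r+1}$ by $2\,\mathrm P\{|Z_r|<\kappa^r|G_{r+1}|\}\ge\kappa^r/2$ in norm, since $Z_r$ has variance between $1$ and $4/3$. For one of the two signs, then, $\|f-c_{r+1}\|\ge\kappa^r/4=4\varepsilon/d$. Consequently, an output that is independent of $u_{r+1}$ has excess risk greater than $\varepsilon$ with probability at least $1/2$.

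Next we show that $\Delta_j$ is nearly invisible to a query chosen independently of $u_j$. Fix all $u_i$ with $i\ne j$, and all coordinates outside block $j$. Then $\Delta_j=e^{-G_j^2/B^2}H(G_j)$ for a bounded integrable function $H$. Its Fourier transform vanishes on $[-K,K]$ and is bounded by $2\kappa B\le1$.

Consider two values $u,u'$ of $u_j$ with $|u\cdot u'|\le1/2$, and the corresponding functions $\Delta_j,\Delta_j'$. Multiply the joint density of $(u\cdot X,u'\cdot X)$ at $(g,g')$ by $e^{-(g^2+g'^2)/B^2}$. The result is a constant at most $1$ times a centered Gaussian density with covariance at least $I_2/3$. By Parseval's identity, and after integrating over the other coordinates,

$$|\mathrm P(\Delta_j\Delta_j')|\le\Big(\frac1{2\pi}\int_{|\xi|>K}e^{-\xi^2/6}\,d\xi\Big)^2\le e^{-K^2/3}.$$

As $|\Delta_j|\le3$, inequality (8) shows that any query $g$ independent of $u_j$, given the other directions, satisfies

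$$\mathbb E|\mathrm P(\Delta_jg)|\le\Gamma^{1/2},\qquad\Gamma=e^{-K^2/3}+18e^{-n/8}.$$

Finally, answer each query $g$ in round $j$ by $\mathrm P(m_jg)$. By induction, the queries in round $j$ are independent of $u_j,\dots,u_{r+1}$, and the output is independent of $u_{r+1}$. The error of an answer in round $j$ is at most $\sum_{i=j}^r|\mathrm P(\Delta_ig)|$. By Markov's inequality, all answers are admissible except with probability at most $rQ^2\Gamma^{1/2}$. Replace any inadmissible answer by the true value. The strategy then fails with probability at least $1/2-rQ^2\Gamma^{1/2}$, averaged over the directions. Success requires $rQ^2\Gamma^{1/2}\ge1/6$, which gives $K^2\le C\log(2rQ)$. ∎

We close with two limits on Theorem 8. For $h\le1/64$, Theorem 5(b) turns them into lower bounds on $Q(h^2\varepsilon)$.

**Proposition 15** *(a) For halfspaces under the uniform distribution on $\{-1,1\}^p$, and $\varepsilon=2^{1-k}$ with $2\le k\le p$,*

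$$(D(1/4,\varepsilon)+1)^2\ge2^{-k-7}\binom pk^{1/2}.$$

*(b) For intersections of two halfspaces under $N(0,I_p)$, with $p\ge\varepsilon^{-2}$ and $\varepsilon$ sufficiently small, $\log D(1/4,\varepsilon)\ge\varepsilon^{-2}/C$.*

**Proof** Both classes contain the constant $-1$. Suppose that $\mathcal C$ also contains a random $c_u$ with $\|c_u+1\|=\varepsilon$, and that $|F_u|\le1$ and $F_u\ge1/2$ on $\{c_u=1\}$. Then $\mathrm PF_u(c_u+1)\ge\varepsilon/2$.

A single space of dimension at most $N=D(1/4,\varepsilon)+1$ approximates every $c_u+1$ to within $\varepsilon/4$. Lemma 7 with $\sigma=\varepsilon/16$ gives approximations $\sum_i\beta_ig_i$ with error at most $3\varepsilon/8$ and $|\beta_i|\le32N$. Hence $\varepsilon/8\le32N\sum_i|\mathrm P(F_ug_i)|$. By (8),

$$N^2\ge\frac\varepsilon{256}\big(\mathbb E|\mathrm P(F_uF_{u'})|\big)^{-1/2}.$$

For (a), let $u$ be a uniform set of $k$ coordinates, let $c_u=1$ exactly when all of them equal $1$, and let $F_u=\prod_{i\in u}x_i$. The expectation above is $\binom pk^{-1}$.

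For (b), let $u$ be a uniform unit vector, and let $c_u=1$ exactly when $|u\cdot x|\le\gamma$. Here $\gamma\le\varepsilon$ is chosen so that $\|c_u+1\|=\varepsilon$. Take $F_u=\cos(u\cdot x/\gamma)$. The Gaussian characteristic function bounds the expectation by $e^{-1/(2\gamma^2)}+2e^{-p/8}$. ∎

## Appendix A. Proof of Theorem 12

We use two published results about the uniform distribution on the cube. Both kinds of estimate also appear in the robust learner of arXiv:2612.31815. Below, $|w|$ is the Euclidean norm.

- Every halfspace agrees, outside a set of probability $\varepsilon$, with one whose weights are integers with $|w|^2\le p\,(1/\varepsilon)^{O(\log^2(1/\varepsilon))}$ (De et al., 2014).
- An orthogonal projection $\Pi$ of rank $\ell$ satisfies $\mathrm P\{|\Pi x|^2\le\ell/2\}\le2e^{-\ell/C}$. This is a case of the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

Let $\Lambda=\lceil C_0\log(p/\varepsilon)\rceil$ for a sufficiently large constant $C_0$.

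**Lemma 16** *Suppose that $\rho/2<|w^*-w|\le\rho$. Let $c=\operatorname{sgn}(w^*\cdot x-t)$ and $\theta=\|c-\operatorname{sgn}(w\cdot x-t)\|\ge\varepsilon/4$. Let $F$ take values in $[-1,1]$, with $\|F-c\|\le\Lambda^{-4}\theta$. Given $w,t,\rho$, one can use $e^{O(\Lambda)}$ operations and evaluations of $F$ to compute $p+1$ unit vectors such that, with probability at least $1-e^{-\Lambda}$, one of them satisfies $|u\cdot(w^*-w)|\ge\Lambda^{-4}\rho$.*

**Proof** Put $v=(w^*-w)/\rho$, $z=(w\cdot x-t)/\rho$ and $s=\Lambda^{-2}$. Let $S$ be $z/s$ clipped to $[-1,1]$, and define

$$\lambda=|F-S|,\qquad M=\mathrm P\lambda,\qquad G=\mathrm P[(F-S)x],\qquad\Sigma=\mathrm P(\lambda xx^{\mathsf T})/M .$$

Since $\|c-S\|\ge\theta/2$, we have $M\ge\theta/4\ge\varepsilon/16$ and $\|F-c\|\le4\Lambda^{-4}M$. For $|u|\le1$, Hoeffding's inequality shows that the event $|u\cdot x|>\Lambda$ contributes at most $4pe^{-\Lambda^2/2}\le\Lambda^{-4}M$ to the integrals involving $u\cdot x$ below. In particular, $|G|\le2\Lambda M$.

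Where $c\ne S$, we have $cz<s$, and so $c\,(v\cdot x)=|z+v\cdot x|-cz>-s$. Therefore

$$(c-S)(v\cdot x)\ge|c-S|\,(|v\cdot x|-2s).$$

Replacing $c$ by $F$ costs at most $2|F-c|(|v\cdot x|+s)$, whose integral is at most $sM$. Thus

$$G\cdot v\ge\mathrm P(\lambda|v\cdot x|)-3sM .$$

If $\mathrm P(\lambda|v\cdot x|)\ge4sM$, then $u=G/|G|$ satisfies $u\cdot v\ge\Lambda^{-3}/2$.

Otherwise, $v^{\mathsf T}\Sigma v\le5/\Lambda$. For every projection $\Pi$ of rank $\Lambda$, the event $|\Pi x|^2\le\Lambda/2$ has probability at most $M/4$. As $\lambda\le2$, this gives $\operatorname{tr}(\Pi\Sigma)\ge\Lambda/4$. So $\Sigma$ has fewer than $\Lambda$ eigenvalues that are at most $1/8$. The component of $v$ along the remaining eigenvectors has squared norm at most $40/\Lambda\le1/8$. Since $|v|>1/2$, some member $u$ of an orthonormal eigenbasis has $|u\cdot v|\ge(8\Lambda)^{-1/2}$.

Estimate the entries of $G$ and $\Sigma$ to within $e^{-3\Lambda}$ by sampling. Return the normalized estimate of $G$ and an eigenbasis of the estimate of $\Sigma$. The two cases above apply directly to these estimates, with slightly different constants, and give the weaker bound $\Lambda^{-4}$. ∎

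**Proof [Proof of Theorem 12]** The two halfspaces of an optimal linear rule are the two restrictions of a single halfspace on $\{-1,1\}^{p+1}$. Apply the result of De et al. to that halfspace. We obtain a linear rule $c^*$ whose risk $L_{d+h}$ is within $\varepsilon/4$ of the optimum. It has integer weights with $|w^*|\le W=e^{O(\Lambda^3)}$, and half-integer thresholds $t^-\le t^+$ bounded by $\sqrt p\,W+1$. We try all pairs of thresholds, and analyze the correct pair. Write $c_w$ for the linear rule with these thresholds and weights $w$.

The algorithm builds a tree of pairs $(w,\rho)$ with root $(0,W)$. Put $\mu=h\Lambda^{-4}/12$. At each node it does the following.

1. Form the space of Theorem 8 for $c_0=c_w$, with relative error $\mu$ and additive error $\mu\varepsilon/4$. No discretization is needed. The entries of $w$ will have $O(\Lambda^3)$ bits, so rescaling gives the integer function $A$ directly.
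2. This space is spanned by $N$ products of an indicator $\mathbf 1_{E'}$ with a monomial, where $\log N\le(\Lambda/h)^{C}$. Since $\mathrm Pg_E^2\le1$, the approximations in Theorem 8 have coefficients in $[-3,3]$. Minimize the empirical $\psi$-risk over this box by linear programming, using a fresh sample. By Hoeffding's inequality on a net of the box, a sample size polynomial in $N\Lambda/(\mu\varepsilon)$ yields a minimizer $f$ with $\alpha\le\mu\varepsilon/8$, with probability at least $1-e^{-\Lambda}$.
3. Record $c_w$ and $\bar f$ as candidates. Stop if $\rho<1/(2\sqrt p)$.
4. For each sign, run Lemma 16 with $t^\pm$ and with $F^\pm$ equal to $2\bar f\mp1$ clipped to $[-1,1]$. The children have radius $(1-\Lambda^{-8}/3)\rho$. Their centers are $w$ and all vectors $w\pm\Lambda^{-4}\rho u$, rounded to multiples of $2^{-\Lambda}$.

The tree has depth $O(\Lambda^{11})$ and $O(p)$ children per node, so the total work is within the stated bound.

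Call a node *valid* if $|w-w^*|\le\rho$. Call a candidate *good* if its risk $R_d$ is at most $L_{d+h}(c^*)+\varepsilon/4$. The root is valid. A valid leaf has $c_w=c^*$, which is good.

Consider a valid node with no good candidate, at which the sampling steps succeed. Then $\theta=\|c_w-c^*\|>\varepsilon/4$, and Proposition 1 gives

$$\frac h2\|\bar f-c^*\|\le\mu\theta+\frac{\mu\varepsilon}4+2\alpha\le3\mu\theta .$$

Hence $\|F^\pm-(c^*)^\pm\|\le\Lambda^{-4}\theta$ for both signs. By (7), one of the signs has $\|c_w^\pm-(c^*)^\pm\|\ge\theta$.

If $|w-w^*|\le\rho/2$, the child centered at $w$ is valid. Otherwise Lemma 16 applies, and one of the unrounded centers is within $\rho\sqrt{1-\Lambda^{-8}}\le(1-\Lambda^{-8}/2)\rho$ of $w^*$. Rounding moves it by at most $\sqrt p\,2^{-\Lambda}\le\Lambda^{-8}\rho/6$, so that child is valid. Following valid nodes from the root, we reach a good candidate, except with probability $O(\Lambda^{11}e^{-\Lambda})\le\varepsilon/2$.

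Since $R_d$ is an average over thresholds, the good candidate has a threshold $\delta$ at which the risk $L_d$ is no larger than its $R_d$. Minimize the empirical risk over all candidates and thresholds on a fresh sample. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound over candidates, a sample within the stated bound loses at most $\varepsilon/2$, with probability at least $1-\varepsilon/2$. This proves (1). ∎
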